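# Federated Calibration with Perfect Privacy in Peer Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** One conference sees too few scores from each reviewer to calibrate them, so it is natural to consult earlier conferences. Today's decisions then depend on who reviewed what in the past, and can expose it. Ding, Kamath, Wang and Shah asked how to use such data while protecting both past and current conferences. We answer this question for conferences that assign reviewers at random and publish scores on a finite scale. We give an efficient algorithm that turns calibrated scores into decisions distributed *exactly* as a lottery on the published scores. These decisions reveal nothing about earlier assignments or about any reviewer's miscalibration, however many conferences are observed. For independent reviewers, $K$ possible published scores and $k$ possible reviewers per paper, we prove that the optimal worst-case cost in accuracy is $\Theta(\min\{1,\sqrt{K/k}\})$. As $k$ grows, the same algorithm attains the Pareto frontier between accuracy and the privacy of the current conference. In this limit, protecting the past is free.

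## 1 Introduction

A lukewarm score means one thing from a strict reviewer and another from a lenient one. Ding, Kamath, Wang and Shah [1] observed that correcting for this difference can reveal who wrote a review. They found the optimal tradeoff for two papers and two reviewers whose miscalibration functions are known.

In practice these functions must be learned, and earlier conferences are the obvious source of data. Doing so privately is the main open problem of [1], where it is called "federated learning for calibration". It raises two challenges.

**Challenge #1: New decisions can expose old reviews.** Suppose two papers are shared at random between reviewers X and Y, and both receive lukewarm scores. The conference promotes a lukewarm score when its reviewer scored harshly last year. If both papers are accepted, then both reviewers were harsh last year. If only one paper in X's area was scored harshly that year, its authors now know their reviewer. Every later conference that consults the same data is another opportunity for such a leak.

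**Challenge #2: The useful information concerns individuals.** Private data analysis usually learns about a population while hiding each member. Calibration must act on the few scores given by one particular reviewer. Noise that hides this reviewer's history also erases what the conference wanted to know.

We overcome both challenges by using the secrecy of the *current* assignment to hide the past. Our contributions are as follows.

- We give an algorithm that accepts calibrated scores from any method and makes decisions that leak exactly nothing about past conferences. The guarantee holds for any number of papers, reviewers and conferences, and for arbitrary miscalibration and noise (Theorem 4.1).
- We determine the cost of this guarantee up to a constant factor. The upper bound allows assignments that respect expertise and conflicts, with no symmetry between papers. The lower bound holds for every private decision rule (Theorems 4.2 and 4.3).
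- We show that the privacy of the current conference asymptotically reduces to a problem about one paper. Our algorithm attains the resulting Pareto frontier, even in comparison with rules that ignore the privacy of the past (Theorems 4.4 and 4.5).

## 2 Related Work

Miscalibration has been addressed through parametric models [2], least squares [3], and methods that make few assumptions on the reviewers [4, 5]. These works do not study what the decisions disclose. The paper [6] studies the private release of review statistics. The closest work is [1], from which we take the open-review model, the Gaussian qualities, and the adversary who chooses between two possibilities. We know of no earlier solution to its federated problem.

Randomized reviewer assignment was proposed in [7] and developed in [8], in part to protect anonymity. Our results give it a further use.

Perfect privacy, meaning exact independence from a secret, is studied in [9, 10]. In particular, Strack and Yang [10] construct private signals from conditional quantiles. Fixing the distribution of outcomes is also the idea behind quota mechanisms [11] and replica–surrogate matching [12]. Our use of randomized ranks follows online conformal prediction [13] and the conditional permutation test [14]. The new difficulty here is to bound the loss in accuracy when the secret is a weighted random matching, conditioned on all the published scores.

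For that bound we combine the van der Waerden inequality [15, 16] with the random-order entropy argument of Radhakrishnan [17], which Anari and Rezaei [18] developed for weighted permanents. Han and Niles-Weed [19] prove related approximate-independence results for uniform permutations. Our running time relies on the exact version [21] of the Jerrum–Sinclair–Vigoda sampler [20].

For fixed reviewers, our guarantee resembles differential privacy [22] with $\epsilon=0$ for the entire past, where the secret assignment counts as part of the mechanism's randomness. It is therefore a distributional guarantee in the sense of [23]. Amplification by shuffling [24] also exploits a secret permutation, but starts from noisy reports and gives $\epsilon>0$.

## 3 Problem Formulation and Preliminaries

A trusted platform runs conferences $t=1,2,\dots$. All parameters may depend on $t$, and we omit this index when discussing one conference. Table 1 lists the main notation.

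| Notation | Meaning |
|---|---|
| $i\in[n]$, $a\in[n]$ | A paper, and a panel of reviewers |
| $A(i)$ | Panel assigned to paper $i$ |
| $P$, $k$ | Assignment weights, all at most $1/k$ |
| $\sigma_a\in[K]$ | Published score given by panel $a$ |
| $s_i=\sigma_{A(i)}$ | Published score of paper $i$, with $S=(s_1,\dots,s_n)$ |
| $y_a$ | Calibrated score of panel $a$'s paper |
| $D_i\in\{0,1\}$ | Decision on paper $i$, with $1$ for acceptance |
| $\mathcal E_C$, $\mathcal E_A$ | Errors of the conference and of the adversary |

*Table 1: Main notation.*

**Papers and reviewers.** A conference has $n$ papers. Their qualities $\theta_i^*$ are i.i.d. standard normal, independently across conferences. There are also $n$ *panels*, each a set of one or more reviewers. A reviewer may sit on many panels, and the membership of the panels may be secret.

**Reviewer assignment.** Panels are matched to papers by a secret permutation $A$. It is drawn independently of the qualities, the reviewers, the noise and the other assignments, with

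$$\Pr(A=\pi)=\frac{1}{\operatorname{per}(P)}\prod_{i=1}^nP_{i,\pi(i)}.\tag{3.1}$$

Here $P$ is a public doubly stochastic matrix whose entries are at most $1/k$, and $\operatorname{per}$ denotes the permanent. Examples include the uniform assignment ($k=n$) and uniform assignment within subject areas of at least $k$ papers. Another is a uniform perfect matching of any $k$-regular graph of eligible paper–panel pairs.

**Miscalibration and reviewer scores.** Reviewer $j$ gives a paper of quality $\theta^*$ the score $\beta_j(\theta^*)+\epsilon$, possibly rounded to a scale. The noise $\epsilon$ is independent across reviews. The increasing function $\beta_j$ and the law of the noise may depend on $j$ and may be unknown. We call them the reviewer's miscalibration.

The *file* of a panel lists its members and their scores, without the name of the paper. The *archive* $F_t$ holds the files of conferences $1,\dots,t$. The published score $\sigma_a$ is a function of the file that takes $K$ possible values. For a panel of several reviewers, it could be their list of rounded scores. Each conference publishes $S$ and $D$.

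**Conference's error.** A paper deserves acceptance if its quality exceeds a fixed bar. A *decision rule* is a randomized function of everything the platform has seen. Its error $\mathcal E_C$ is the expected fraction of wrong decisions.

**Privacy.** A decision rule for conference $t$ is *perfectly private for the past* if the following holds for every fixed choice of panels and miscalibrations. Given $S_t$ and everything published earlier, $D_t$ is independent of $(F_{t-1},A_1,\dots,A_{t-1})$. We treat the privacy of the current assignment in Section 4.3.

**The basic setting.** We state our optimality results in the following setting. As in [1], each panel is one reviewer and each reviewer has one paper. The miscalibrations are i.i.d. from a prior, and each reviewer has $L$ reviews in earlier conferences. Define

$$v_a=2\Pr(\text{the paper of reviewer }a\text{ deserves acceptance}\mid F_t)-1.$$

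This is a function of the reviewer's own $L+1$ scores, so the pairs $(\sigma_a,v_a)$ are i.i.d. If $\alpha$ is the probability that a paper deserves acceptance, then every rule has

$$\mathcal E_C=\alpha-\frac1n\sum_i\mathbb E[D_i\,v_{A(i)}].\tag{3.2}$$

Without privacy, it is optimal to accept exactly when $v_{A(i)}>0$. The *excess error* of a rule is measured from this optimum.

**Goal.** We seek a rule that is perfectly private for the past, has the smallest possible excess error, and also protects the current assignment as well as possible.

## 4 Main Results

We first describe the algorithm. We then analyze it for past conferences and for the current one. All proofs are in the appendix.

### 4.1 Preliminaries

Let $\Omega$ collect, over all conferences, the miscalibrations, the panels, the files, and the quality of the paper seen by each panel. Conditionally on the assignments, these qualities are still i.i.d. standard normal. Hence

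$$\Omega\text{ is independent of }(A_1,A_2,\dots).\tag{4.1}$$

A *calibration method* computes numbers $y_1,\dots,y_n$ from the archive and fresh randomness. It recommends accepting the paper of panel $a$ when $x_a:=\mathbf 1\{y_a>0\}$ equals one. Score normalization, least squares and Bayesian estimation all have this form.

The algorithm has two further inputs, both fixed in advance. One is a public acceptance rate $g(s)\in[0,1]$ for each score $s$. The other is a partition of the panels into $\Delta$ *groups*; in the basic setting we take $\Delta=1$. The *class* of a panel is the pair formed by its group and its published score. The class of a paper is that of its panel.

The algorithm compares each paper's true panel with decoys, which are panels that could equally have produced its published score.

> **Algorithm 1: Calibration by ranking against decoys**
>
> **Input:** $P$, $A$, $\sigma$, $y$, the rates $g$, and the groups. Set $m=\lceil k\rceil$.
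>
> Draw $T_1,\dots,T_n$ i.i.d. uniform on $[0,1]$. Visit the papers in decreasing order of $T_i$. At paper $i$:
>
> 1. Let $I_i$ be the unvisited papers in its class, including $i$. Let $V_i$ be the panels of this class that are not assigned to a visited paper.
> 2. Let $M_i$ be the law of $\phi(i)$, where the bijection $\phi:I_i\to V_i$ has probability proportional to $\prod_{i'\in I_i}P_{i',\phi(i')}$.
> 3. Set $a_1=A(i)$, and draw decoys $a_2,\dots,a_m$ independently from $M_i$.
> 4. Let $R$ be the rank of $y_{a_1}$ among $y_{a_1},\dots,y_{a_m}$, counted from the top with ties broken uniformly at random.
> 5. Draw $U$ uniform on $[0,1]$. Accept paper $i$ if and only if $(R-U)/m\le g(s_i)$.

For a uniform assignment, $M_i$ is simply uniform on $V_i$.

### 4.2 Privacy of Past Conferences

#### 4.2.1 Perfect Privacy

**Theorem 4.1.** *Let every conference run Algorithm 1, with any calibration method, rates and groups. Fix a conference $t$. Condition on $\Omega$, on $S_t$, and on the assignments and decisions of all other conferences. Then the decisions of conference $t$ are independent, and paper $i$ is accepted with probability $g(s_i)$. In particular:*

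1. *The rule is perfectly private for the past.*
2. *The posterior law of $(\Omega,A_t)$ given the scores and decisions of all conferences equals its posterior law given those scores and $D_t$ alone.*

*For rational $P$ and given $y$, the algorithm runs in expected polynomial time.*

Privacy loss therefore does not accumulate. Later conferences can reuse a review indefinitely without exposing it further. The theorem needs no prior on the reviewers. It also holds against an adversary with arbitrary side information about $\Omega$, including the miscalibration functions, which [1] takes to be public.

#### 4.2.2 The Optimal Cost in Accuracy

An actual lottery would satisfy Theorem 4.1 too. The next theorem shows that Algorithm 1 nevertheless follows almost all of the calibration method's recommendations when $k$ is large.

**Theorem 4.2.** *Let $P$ be any doubly stochastic matrix with entries at most $1/k$.*

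1. *Suppose that within each group the pairs $(\sigma_a,y_a)$ are independent. Then*

$$\frac1n\sum_i\Pr(D_i\ne x_{A(i)})\le5\sqrt{\frac{\Delta K}{k}}+\frac1n\sum_a\mathbb E\big|\Pr(x_a=1\mid\sigma_a)-g(\sigma_a)\big|.\tag{4.2}$$

   *In the basic setting, the choice $y_a=v_a$ and $g(s)=\Pr(v_a>0\mid\sigma_a=s)$ therefore has excess error at most $5\sqrt{K/k}$.*

2. *Make that choice and let $K\le k$. Suppose that for some $\gamma>0$, all $\tau\in(0,1]$, and all $s$ with $0<g(s)<1$,*

$$\Pr(0<v_a<\tau\mid\sigma_a=s)\ge\gamma\tau\quad\text{and}\quad\Pr(-\tau<v_a\le0\mid\sigma_a=s)\ge\gamma\tau.$$

   *Then the excess error is $O\!\big(\frac{K}{\gamma k}\log\frac{ek}{K}\big)$.*

The bound for the basic setting does not depend on $L$. It applies even if each reviewer has only one earlier review.

The groups extend part (1) beyond the basic setting. Suppose that each paper has one reviewer, and that independent reviewers handle at most $\ell$ papers each and are calibrated from their own scores. Then $\Delta=\ell$ suffices. More generally, if the pairs $(\sigma_a,y_a)$ have a dependency graph of maximum degree $d$, a greedy coloring gives $\Delta\le d+1$.

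The last term in (4.2) measures how well the $K$ public rates are chosen. A poor choice affects accuracy only. In the basic setting, estimating the rates from $n_0$ separate pilot reviewers makes this term at most $\sqrt{K/n_0}$ in expectation. The pilot data themselves are not protected.

No private rule improves on the rate in part (1).

**Theorem 4.3.** *There is a universal constant $c>0$ with the following property. For every $K\ge6$ there is a prior on noiseless reviewers, scoring on a $K$-point scale, such that the following holds in the basic setting for all $n\ge2$ and $L\ge1$.*

*Let the earlier conferences use uniform assignments and decide from published scores alone. Let the current assignment have any law under which each paper has at most $k$ possible reviewers. Then every rule that is perfectly private for the past has excess error at least $c\min\{1,\sqrt{K/k}\}$.*

For a uniform matching of **any** $k$-regular eligibility graph, the two theorems match. The worst-case cost of perfect privacy is

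$$\Theta\big(\min\{1,\sqrt{K/k}\}\big).$$

It vanishes exactly when the number of possible reviewers is large compared with the number of published scores. With two reviewers it is a constant, so the phenomenon cannot be seen in the two-reviewer model of [1].

### 4.3 Privacy of the Current Conference

The decision on a paper can still say something about its own reviewer. A conference can limit this leak by softening its recommendations. It computes probabilities $w_a\in[0,1]$ from the archive and runs Algorithm 1 with

$$y_a=w_a-U_a,\qquad g(s)=\mathbb E[w_a\mid\sigma_a=s],\qquad\Delta=1,\tag{4.3}$$

where the $U_a$ are fresh independent uniform variables on $[0,1]$.

#### 4.3.1 Reduction to One Paper

An adversary could try to combine many decisions and identify a reviewer by elimination. This gains nothing asymptotically. Write $D_{-i}$ for the decisions on all papers other than $i$, and $I$ for mutual information.

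**Theorem 4.4.** *Suppose that the pairs $(\sigma_a,w_a)$ are i.i.d., and use (4.3). As $K/k\to0$, uniformly in all other parameters,*

$$\frac1n\sum_iI\big(A(i),\Omega\,;\,D_{-i}\mid S,D_i\big)\to0.$$

Thus, for a typical paper, only its own decision matters to the anonymity of its panel. This holds whatever the adversary knows about $\Omega$.

#### 4.3.2 Pareto Frontier

We now give the adversary all of $\Omega$ and everything published by every conference. A paper $i$ is chosen uniformly at random. The adversary is shown two suspects in random order. One is $A(i)$, and the other is an independent draw from the law of $A(i)$ given $(\Omega,S)$.

The adversary uses the maximum a posteriori (MAP) rule to point to the position of the true reviewer. Let $\mathcal E_A$ be its probability of error. Without the decisions, this probability is exactly $1/2$.

Consider the basic setting with a fixed prior and fixed $K$ and $L$. Let reviewers score directly on the $K$-point scale, so that $(\sigma_a,v_a)$ takes finitely many values. Let $(\sigma,v)$ have this law, and let $v'$ be an independent copy of $v$ given $\sigma$. For $\xi\ge0$, define the linear program

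$$C(\xi)=\min_{0\le w\le1}\Big\{\alpha-\mathbb E[w(\sigma,v)\,v]\ :\ \tfrac12\,\mathbb E\big|w(\sigma,v)-w(\sigma,v')\big|\le\xi\Big\}.\tag{4.4}$$

**Theorem 4.5.** *Fix $\xi\ge0$ and let $k\to\infty$. The following hold uniformly in $n$ and $P$.*

1. *Every decision rule with $\mathcal E_A\ge\frac12-\xi$ has $\mathcal E_C\ge C(\xi)-o(1)$, whether or not it protects the past.*
2. *Let every conference run Algorithm 1. Let the current one use (4.3) with $w_a=w(\sigma_a,v_a)$, where $w$ minimizes (4.4). Then it is perfectly private for the past, and*

$$\mathcal E_A\ge\tfrac12-\xi-o(1),\qquad\mathcal E_C\le C(\xi)+o(1).$$

*The function $C$ is convex and piecewise linear. Each of its vertices is attained by a threshold rule $w(s,v)=\mathbf 1\{v>\tau_s\}$.*

The limiting frontier is therefore the same with and without perfect privacy for the past.

## 5 Discussion

Calibration data can be reused across arbitrarily many conferences with no additional exposure of old reviews. The cost is governed by the ratio $K/k$, which a conference controls through its published scale and its assignment.

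The guarantee rests on three assumptions. The platform is trusted. Paper qualities are identically distributed. The adversary's side information concerns $\Omega$, and does not link current papers to panels or qualities. In particular, a program chair who knows the current assignment can learn about the past from the decisions.

The accuracy bounds also need a well-spread assignment. When papers have several reviews, they need randomization at the level of whole panels. Theorem 4.3 shows that some spread is necessary.

Two questions remain open. What is the exact tradeoff when $k$ is small and a little leakage about the past is allowed? What can be guaranteed when the adversary knows an unspecified part of the current assignment?

## A Appendix: Proofs

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, and $\operatorname{avg}$ for the average over $i\in[n]$. Put

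$$\kappa=\frac{\Delta K}{k},\qquad\psi(z)=\log(1+z)+z\log(1+1/z).$$

Direct integration and the bound $\log(1+z)\le\sqrt z$ give

$$\int_0^1\log(u+z)\,du=\psi(z)-1,\qquad\psi(z)\le2\sqrt z.\tag{A.1}$$

We use two results from the literature.

- Every doubly stochastic $n\times n$ matrix has $\operatorname{per}(P)\ge n!/n^n\ge e^{-n}$ [15, 16].
- An exactly uniform perfect matching of a bipartite graph that has one can be sampled in expected polynomial time [21, Theorem 2].

### A.1 Proof of Theorem 4.1

Fix a conference. Let $\mathcal G_i$ consist of $\Omega$, $y$, $T$, the classes of all papers, the panels of the papers visited before $i$, and the decoys and coins used for those papers.

By (4.1), the law of $A$ given $\Omega,y,T$ and the classes is (3.1) restricted to permutations that match each paper to a panel of its class. This law is a product over classes. Conditioning on the panels of the visited papers removes their rows and columns. The earlier decoys and coins were drawn from laws determined by information already conditioned on, so they change nothing further. Therefore

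$$\Pr(A(i)=a\mid\mathcal G_i)=M_i(a).\tag{A.2}$$

Given $\mathcal G_i$, the panels $a_1,\dots,a_m$ are thus i.i.d. The rank $R$ is uniform on $[m]$, even when we also condition on their unordered list. Under the same conditioning, $Q_i:=(R-U)/m$ is uniform on $[0,1]$. Hence $\Pr(D_i=1\mid\mathcal G_i)=g(s_i)$.

Both $S$ and the earlier decisions are determined by $\mathcal G_i$. Multiplying these probabilities in the order of the visits shows that, given $(\Omega,S)$, the decisions are independent Bernoulli variables with means $g(s_i)$.

Given $\Omega$, different conferences use independent assignments and coins. This proves the main assertion and (1). It also shows that, given $(\Omega,A_t,D_t)$ and all published scores, the law of the other conferences' decisions depends only on those scores. This is (2).

For the running time, we must sample the bijection in step 2. Scale the weights to integers. An edge $(i,a)$ of positive weight $z$ can be replaced by the following standard gadget.

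Take a directed acyclic graph of size $O(1+\log z)$ with exactly $z$ paths from $i$ to $a$. Split each internal vertex into an incoming and an outgoing copy, joined by an edge. Each arc becomes an edge from the outgoing copy of its tail to the incoming copy of its head. The gadget's internal vertices can be matched in one way using neither endpoint, in $z$ ways using both, and in no way using exactly one.

A uniform perfect matching of the resulting bipartite graph therefore gives the required weighted bijection. The algorithm needs at most $nm\le n^2$ such samples. ∎

### A.2 The Decoy Distributions Are Spread Out

The main step is to show that conditioning on the scores and on the visited papers rarely leaves only a few plausible panels.

**Lemma A.1.** *If the scores $\sigma_a$ are independent within each group, then*

$$\operatorname{avg}\mathbb E\|M_i\|_2\le9\sqrt\kappa,\qquad\operatorname{avg}\mathbb E\|M_i\|_2^2\le2e\,\psi(\kappa).$$

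*Proof.* Let $c_i$ be the class of paper $i$, let $\nu_i$ be its unconditional law, and put $\mathbf c=(c_1,\dots,c_n)$. Define

$$\Lambda_i=\frac{M_i(A(i))\,(T_i+\kappa)\,\nu_i(c_i)}{P_{i,A(i)}}.$$

We bound the means of $\log\Lambda_i$ and $1/\Lambda_i$, and deduce that $\Lambda_i$ is rarely large.

*Step 1: the logarithm.* By (A.2) and the chain rule,

$$\prod_iM_i(A(i))=\Pr(A\mid\sigma,\mathbf c)=\frac{\prod_iP_{i,A(i)}}{\operatorname{per}(P)\Pr(\mathbf c\mid\sigma)},$$

where probabilities are evaluated at the realized values. Take logarithms and expectations, and use (A.1):

$$\sum_i\mathbb E\log\Lambda_i=-\log\operatorname{per}(P)+H(\mathbf c\mid\sigma)-\sum_iH(c_i)+n(\psi(\kappa)-1)\le n\psi(\kappa).\tag{A.3}$$

The inequality uses $\operatorname{per}(P)\ge e^{-n}$ and $H(\mathbf c\mid\sigma)\le\sum_iH(c_i)$.

*Step 2: the reciprocal.* Put $W_i=\sum_{a\in V_i}P_{ia}$. By (A.2),

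$$\mathbb E\left[\frac{P_{i,A(i)}}{M_i(A(i))}\,\middle|\,\mathcal G_i\right]\le W_i.$$

Condition on $A$, on $T_i$, and on $c_i=(G,s)$, where $G$ is a group. A panel $a\in G$ other than $A(i)$ has score $s$ with probability $\Pr(\sigma_a=s)$. Independently, its paper is visited after $i$ with probability $T_i$. The panel $A(i)$ contributes at most $1/k$. Hence

$$\mathbb E[W_i\mid T_i,\ c_i=(G,s)]\le\frac1k+T_i\sum_{a\in G}P_{ia}\Pr(\sigma_a=s).$$

Summed over all $\Delta K$ classes, the right side equals $\kappa+T_i$. Since $c_i$ and $T_i$ are independent,

$$\mathbb E[1/\Lambda_i]\le\mathbb E\left[\frac{W_i}{(T_i+\kappa)\nu_i(c_i)}\right]\le1.\tag{A.4}$$

*Step 3: conclusion.* The function $\log\lambda+1/\lambda-1$ is nonnegative, and is at least $1/e$ for $\lambda\ge e$. So (A.3) and (A.4) give

$$\operatorname{avg}\Pr(\Lambda_i>e)\le e\,\psi(\kappa).$$

If $\Lambda_i\le e$, then $M_i(A(i))$ is at most

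$$B_i:=\frac{e}{k(T_i+\kappa)\nu_i(c_i)},$$

which is determined by $\mathcal G_i$. The entries of $M_i$ that exceed $B_i$ therefore have total mass at most $\Pr(\Lambda_i>e\mid\mathcal G_i)$. Splitting $M_i$ into these entries and the rest gives

$$\|M_i\|_2\le\sqrt{B_i}+\Pr(\Lambda_i>e\mid\mathcal G_i),\qquad\|M_i\|_2^2\le B_i+\Pr(\Lambda_i>e\mid\mathcal G_i).$$

We have $\mathbb ET_i^{-1/2}=2$ and $\sum_c\sqrt{\nu_i(c)}\le\sqrt{\Delta K}$. Thus $\mathbb E\sqrt{B_i}\le2\sqrt{e\kappa}$. Also $\mathbb EB_i\le e\kappa\log(1+1/\kappa)\le e\psi(\kappa)$. The lemma follows from (A.1) and $2\sqrt e+2e<9$. ∎

We will also use the law $M_i^0$ of $A(i)$ given $(\Omega,S)$. By (4.1), it depends only on $(\sigma,S)$. It is a conditional expectation of $M_i$, so under the hypothesis of the lemma, Jensen's inequality gives

$$\operatorname{avg}\mathbb E\|M_i^0\|_2\le9\sqrt\kappa.\tag{A.5}$$

This bound does not depend on the decision rule in use.

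### A.3 Proof of Theorem 4.2

**Part (1).** Let $\hat p_i=\frac1m\sum_{b=1}^mx_{a_b}$. Almost surely, $x_{A(i)}=1$ exactly when $Q_i\le\hat p_i$, while $D_i=1$ exactly when $Q_i\le g(s_i)$. Given $\mathcal G_i$ and the unordered list of panels, $Q_i$ is uniform. So under this conditioning, the decision differs from the recommendation with probability $|\hat p_i-g(s_i)|$.

Put $g_a(s)=\Pr(x_a=1\mid\sigma_a=s)$, and define

$$p_i=\sum_aM_i(a)x_a,\qquad\bar p_i=\sum_aM_i(a)g_a(s_i).$$

We bound the three differences between $\hat p_i$, $p_i$, $\bar p_i$ and $g(s_i)$.

- Given $\mathcal G_i$, $\hat p_i$ is the mean of $m$ independent Bernoulli$(p_i)$ variables. So $\mathbb E|\hat p_i-p_i|\le1/(2\sqrt m)\le\sqrt\kappa/2$.
- Condition on $A$, $T$, and the published scores in the group of $A(i)$. These determine $M_i$. The $x_a$ in that group remain independent, with means $g_a(\sigma_a)$. So $\mathbb E|p_i-\bar p_i|\le\frac12\mathbb E\|M_i\|_2$.
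- By (A.2), $\mathbb E|\bar p_i-g(s_i)|\le\mathbb E|g_{A(i)}(s_i)-g(s_i)|$. Since $A$ is a permutation, the average of the right side is the last term of (4.2).

Adding these bounds and applying Lemma A.1 proves (4.2). The bound on the excess error follows from (3.2) and $|v_a|\le1$.

**Part (2).** Consider the empirical law of $v_{a_1},\dots,v_{a_m}$ and the population law of $v$ given $\sigma=s_i$. Let $d_i$ be the supremum, over half-lines, of the absolute difference between their masses. If $g(s_i)\in\{0,1\}$, the recommendation is almost surely followed, so assume otherwise. Write $u=v_{A(i)}$.

Suppose $u>0$ and the paper is rejected. Then more than a fraction $g(s_i)$ of the sample is at least $u$. The population mass of $(0,u)$ is therefore at most $d_i$.

Suppose $u\le0$ and the paper is accepted. Then at most a fraction $g(s_i)$ of the sample exceeds $u$. The population mass of $(u,0]$ is therefore at most $d_i$.

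In both cases $|u|\le d_i/\gamma$. Given $\mathcal G_i$ and the unordered sample, one of these cases occurs with probability $|\hat p_i-g(s_i)|\le d_i$. By (3.2), the excess error is at most $\operatorname{avg}\mathbb Ed_i^2/\gamma$.

For i.i.d. real variables $Z_a$ and fixed weights $z_a$,

$$\mathbb E\sup_\tau\Big(\sum_az_a\big(\mathbf 1\{Z_a>\tau\}-\Pr(Z_a>\tau)\big)\Big)^2\le16\|z\|_2^2.$$

Indeed, symmetrization costs a factor of $4$. After sorting the $Z_a$, the symmetrized sums are partial sums of independent signed weights, and Doob's inequality costs another factor of $4$.

Apply this bound to the sample from $M_i$. Apply it again to the $M_i$-weighted law of the $v_a$, conditioning as in part (1). We obtain

$$\mathbb Ed_i^2\le\frac{32}{m}+32\,\mathbb E\|M_i\|_2^2.$$

Lemma A.1 finishes the proof, since $\psi(\kappa)=O(\kappa\log(e/\kappa))$ for $\kappa\le1$. ∎

Finally, we justify the remark on pilot reviewers. Let $\mu$ be the law of $\sigma_a$, and suppose $N_s$ of the $n_0$ pilots give score $s$. The empirical rate, chosen arbitrarily in $[0,1]$ if $N_s=0$, has conditional mean absolute error at most $(N_s+1)^{-1/2}$. Its expectation is at most $(n_0\mu(s))^{-1/2}$. Averaging over $s\sim\mu$ gives at most $\sqrt{K/n_0}$.

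### A.4 Proof of Theorem 4.3

**The instance.** Let $J=\lfloor K/3\rfloor\ge2$, let the bar be $0$, and let $\Phi$ be the standard normal distribution function. With probability $1/3$, a reviewer is strict and reports $\lceil2J\Phi(\theta^*)\rceil$. Otherwise the reviewer is lenient and reports $J+\lceil2J\Phi(\theta^*)\rceil$.

Call the three consecutive blocks of $J$ scores low, middle and high. Each middle score has probability $1/(2J)$ under both types. A paper with a middle score deserves acceptance exactly when its reviewer is strict.

Consider a reviewer whose current score is middle. Then $v_a=1$ if some past score was low, $v_a=-1$ if some past score was high, and $v_a=-1/3$ otherwise. Put $x_a=\mathbf 1\{v_a>0\}$. Given $\sigma$, the $x_a$ of these reviewers are i.i.d. with mean $(1-2^{-L})/3\in[1/6,1/3]$. Any two therefore differ with probability at least $5/18$. By (3.2),

$$\text{excess error}\ge\tfrac13\operatorname{avg}\Pr(s_i\text{ is middle},\ D_i\ne x_{A(i)}).\tag{A.6}$$

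**What privacy implies.** Let $\mathsf h$ denote the files, assignments and decisions of the earlier conferences. Let $\Psi(S,D\mid\sigma,\mathsf h)$ be the conditional law of the current publication. It is determined by the assignment law and the decision rule.

Fix reviewers whose score distributions $f_1,\dots,f_n$ have full support on $[K]$. Every such list arises by rounding increasing functions of $\theta^*$. Every history possible in our instance is also possible for these reviewers. For them,

$$\Pr(S,D\mid\mathsf h)=\sum_\sigma\Psi(S,D\mid\sigma,\mathsf h)\prod_af_a(\sigma_a).$$

The law of $S$ does not depend on $\mathsf h$. So privacy forces this expression to agree for any two histories with the same public part. Letting the $f_a$ tend to point masses shows that $\Psi$ agrees for these histories at every $\sigma$. Consequently

$$q_i:=\Pr(D_i=1\mid\sigma,S,\mathsf h)$$

depends on $\mathsf h$ only through its public part.

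Now return to our instance, and put $M(a)=\Pr(A(i)=a\mid\sigma,S)$. Two binary variables differ with probability at least the difference of their means. Hence

$$\Pr(D_i\ne x_{A(i)}\mid\sigma,S,\mathsf h)\ge\Big|\sum_aM(a)x_a-q_i\Big|.\tag{A.7}$$

**Exchanging histories.** Fix $(\sigma,S)$ with $s_i=s$ middle. Let $N$ be the number of possible reviewers of paper $i$ whose score is $s$. Let $n'$ be the number of all reviewers whose score is middle and different from $s$.

Take the $\min\{N,n'\}$ reviewers in the first set with the largest $M(a)$. Pair each such $a$ with a distinct reviewer $a'$ in the second set. The paired reviewers $a$ carry $M$-mass at least $\min\{1,n'/N\}\ge n'/n$, and each $M(a')$ is zero.

Exchange the past scores of $a$ and $a'$, together with their places in the past assignments. This preserves the law of $\mathsf h$ given $(\sigma,S)$, because middle scores say nothing about type and the past assignments were uniform. It preserves the public history, and hence $q_i$. It also exchanges $x_a$ and $x_{a'}$.

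Perform the exchanges independently, each with probability $1/2$. The expression inside (A.7) becomes a constant plus

$$Z=\tfrac12\sum_{a\text{ paired}}\varepsilon_aM(a)(x_a-x_{a'}),$$

where the $\varepsilon_a$ are independent uniform signs. By symmetry, adding a constant cannot decrease $\mathbb E_\varepsilon|Z|$. The Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E_\varepsilon|Z|\ge\frac{(\mathbb E_\varepsilon Z^2)^{1/2}}{\sqrt3}\ge\frac1{2\sqrt{3N}}\sum_{a\text{ paired}}M(a)\mathbf 1\{x_a\ne x_{a'}\}.$$

Averaging over $\mathsf h$, we obtain

$$\Pr(D_i\ne x_{A(i)}\mid\sigma,S)\ge\frac{5}{36\sqrt3}\cdot\frac{n'/n}{\sqrt N}.\tag{A.8}$$

**Averaging over scores.** Condition on $A$ and on $\sigma_{A(i)}=s$. The other scores remain i.i.d., so

$$\mathbb EN\le1+\frac{k}{2J},\qquad\mathbb E\frac{n'}n=\frac{n-1}{n}\cdot\frac{J-1}{2J}\ge\frac18.$$

Put $u=n'/n\le1$. Jensen's inequality, under the law weighted by $u$, gives

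$$\mathbb E\frac{u}{\sqrt N}\ge\frac{(\mathbb Eu)^{3/2}}{(\mathbb E[uN])^{1/2}}\ge8^{-3/2}\Big(1+\frac k{2J}\Big)^{-1/2}.$$

The score $s_i$ is middle with probability $1/2$, and $2J\ge K/2$. Substituting into (A.8) and (A.6) proves the theorem. ∎

### A.5 Proof of Theorem 4.4

Assume $\kappa=K/k\le1$, and write $\mathcal C=(\Omega,S)$. Let $\eta_i=\Pr(D_i\ne x_{A(i)})$ and $\eta=\operatorname{avg}\eta_i$. Theorem 4.2 gives $\eta\le5\sqrt\kappa$. Let $\mu$ be the law of $\sigma_a$, and put

$$I_0=\mathbb Eh(g(\sigma_a))-\mathbb Eh(w_a).$$

**Step 1: information in the decisions.** Theorem 4.1 gives $H(D\mid\mathcal C)=n\,\mathbb Eh(g(\sigma_a))$. Given $(A,\mathcal C)$, the recommendations $x_{A(i)}$ are independent with means $w_{A(i)}$. They are determined by $D$ and the indicators of $D_i\ne x_{A(i)}$, and these indicators have joint entropy at most $nh(\eta)$. Hence $H(D\mid A,\mathcal C)\ge n\,\mathbb Eh(w_a)-nh(\eta)$.

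For a single paper, the same comparison in the other direction gives $H(D_i\mid A(i),\mathcal C)\le\mathbb Eh(w_a)+h(\eta_i)$. Therefore

$$I(A;D\mid\mathcal C)\le n\big(I_0+h(\eta)\big),\qquad\operatorname{avg}I(A(i);D_i\mid\mathcal C)\ge I_0-h(\eta).\tag{A.9}$$

To pass from the whole assignment to its coordinates, define for any observation $Y$

$$\Gamma(Y)=\sum_iH(A(i)\mid Y)-H(A\mid Y)\ge0.$$

Then

$$\sum_iI(A(i);D\mid\mathcal C)=I(A;D\mid\mathcal C)+\Gamma(\mathcal C)-\Gamma(\mathcal C,D).\tag{A.10}$$

We will show that $\Gamma(\mathcal C)\le n+o(n)$ and $\Gamma(\mathcal C,D)\ge n-o(n)$.

**Step 2: upper bound on $\Gamma(\mathcal C)$.** Let $r_i=\sum_aP_{ia}\mathbf 1\{\sigma_a=s_i\}$. Entropy is at most cross-entropy, so

$$H(A(i)\mid\mathcal C)\le\mathbb E\log\frac{r_i}{P_{i,A(i)}}.$$

Since $\mathbb E[r_i\mid s_i=s]\le\mu(s)+1/k$, we have $\mathbb E[r_i/\mu(s_i)]\le1+\kappa$. Jensen's inequality gives $\mathbb E\log r_i\le-H(\mu)+\kappa$. On the other hand,

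$$H(A\mid\mathcal C)=-\sum_i\mathbb E\log P_{i,A(i)}+\log\operatorname{per}(P)-H(S\mid\sigma).$$

Here $\log\operatorname{per}(P)\ge-n$ and $H(S\mid\sigma)\le nH(\mu)$. Subtracting yields

$$\Gamma(\mathcal C)\le n(1+\kappa).\tag{A.11}$$

**Step 3: lower bound on $\Gamma(\mathcal C,D)$.** Let $N_i$ be the law of $A(i)$ given $(\mathcal C,D)$, and put $z_i=N_i(A(i))$. Reveal $A$ in decreasing order of fresh independent uniform times $T_i'$. Let $W_i'$ be the $N_i$-mass of the panels that are still unused when $i$ is reached. The chain rule and the cross-entropy bound give

$$H(A\mid\mathcal C,D)\le\sum_i\mathbb E\log\frac{W_i'}{z_i}.$$

We have $\mathbb E[W_i'\mid A,\mathcal C,D,T_i']\le z_i+T_i'$. By Jensen's inequality and (A.1), $\mathbb E\log W_i'\le-1+2\,\mathbb E\sqrt{z_i}$. Since $H(A(i)\mid\mathcal C,D)=-\mathbb E\log z_i$,

$$\Gamma(\mathcal C,D)\ge n\big(1-2\operatorname{avg}\mathbb E\sqrt{z_i}\big).\tag{A.12}$$

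It remains to show that $z_i$ is small. Choose $i$ uniformly at random, and put $\rho=z_i/M_i^0(A(i))$. By (A.10), (A.11) and $I(A;D\mid\mathcal C)\le n\log2$,

$$\mathbb E\log\rho=\operatorname{avg}I(A(i);D\mid\mathcal C)\le\log2+1+\kappa\le3.$$

Also $\mathbb E[1/\rho]\le1$, so the positive part of $\log\rho$ has mean at most $4$. By (A.5), $\mathbb EM_i^0(A(i))=\mathbb E\|M_i^0\|_2^2\le9\sqrt\kappa$. Splitting according to whether $\rho>\lambda$ gives, for every $\lambda>1$,

$$\mathbb E\sqrt{z_i}\le\frac4{\log\lambda}+\big(9\lambda\sqrt\kappa\big)^{1/2}.$$

With $\lambda=\kappa^{-1/4}$, the right side tends to zero.

**Step 4: conclusion.** Equations (A.9)–(A.12) show that

$$\operatorname{avg}I(A(i);D_{-i}\mid\mathcal C,D_i)\le2h(\eta)+\kappa+2\operatorname{avg}\mathbb E\sqrt{z_i}\to0.\tag{A.13}$$

Theorem 4.1 gives $I(\Omega;D_{-i}\mid S,D_i)=0$. The chain rule completes the proof. ∎

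### A.6 Proof of Theorem 4.5

Let $i$ be uniform on $[n]$. Given $i$ and $(\Omega,S)$, the two suspects $X$ and $Y$ are i.i.d. with law $M_i^0$. Suppose that, given the adversary's other information, paper $i$ is accepted with probability $\bar w_a$ when $A(i)=a$. Then the MAP rule based on $D_i$ has error

$$\tfrac12-\tfrac12\,\mathbb E|\bar w_X-\bar w_Y|.\tag{A.14}$$

**Part (1).** The adversary may choose to use only $(F_t,S,D_i)$. Accordingly, put $\bar w_a=\Pr(D_i=1\mid F_t,S,A(i)=a)$. By (A.14) and (3.2),

$$\tfrac12\,\mathbb E|\bar w_X-\bar w_Y|\le\xi,\qquad\mathcal E_C=\alpha-\mathbb E[\bar w_Xv_X].$$

For each $(i,F_t,S)$, let $\tilde w(u)$ be the conditional mean of $\bar w_X$ given $v_X=u$. Set it to zero if this event has probability zero. Replacing $\bar w_a$ by $\tilde w(v_a)$ preserves the second expression. By Jensen's inequality, it does not increase the first.

Given $(\sigma,S)$, the $v_a$ are independent. So for each possible value $u$,

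$$\mathbb E\Big|\sum_aM_i^0(a)\mathbf 1\{v_a=u\}-\Pr(v=u\mid\sigma=s_i)\Big|\le\mathbb E\|M_i^0\|_2=o(1),$$

by (A.5). There are finitely many values of $u$. We may therefore replace $v_X$ and $v_Y$ by independent draws from the population law given $s_i$, changing both expressions by $o(1)$.

Finally, set $w(s,u)=\mathbb E[\tilde w(u)\mid s_i=s]$. By Jensen's inequality again, $w$ is feasible in (4.4) with budget $\xi+o(1)$. Its objective value is $\mathcal E_C+o(1)$. As the value function of a finite linear program, $C$ is convex, piecewise linear and continuous on $[0,\infty)$. Hence $\mathcal E_C\ge C(\xi)-o(1)$.

**Part (2).** Perfect privacy is Theorem 4.1. The bound on $\mathcal E_C$ follows from (3.2) and (4.2).

Given $\Omega$, the other conferences are independent of the current one, so they do not help the adversary. By (A.13) and Pinsker's inequality, withholding $D_{-i}$ changes its optimal error by $o(1)$. We may thus apply (A.14) with $\bar w_a=\Pr(D_i=1\mid\Omega,S,A(i)=a)$.

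Under this conditioning, $x_{A(i)}$ has mean $w_a$. So $\mathbb E|\bar w_X-w_X|\le\eta=o(1)$. Given $s_i$ and $X\ne Y$, the values $v_X$ and $v_Y$ are independent population draws. When $X=Y$, the difference $w_X-w_Y$ is zero. Thus $\frac12\mathbb E|w_X-w_Y|\le\xi$, and $\mathcal E_A\ge\frac12-\xi-o(1)$.

**Vertices.** Every vertex of $C$ is the unique minimizer of $C(\xi)+\lambda\xi$ for some $\lambda>0$. It therefore suffices to show that, for each score $s$, a threshold rule maximizes

$$\mathbb E\big[w(s,v)\,v\mid\sigma=s\big]-\tfrac\lambda2\,\mathbb E\big[\,|w(s,v)-w(s,v')|\ \big|\ \sigma=s\big].$$

Write $w=\int_0^1\mathbf 1\{w>z\}\,dz$. Both terms are integrals of the corresponding terms for these indicators, so some indicator is optimal.

An indicator of conditional mass $q$ has value at most $G_s(q)-\lambda q(1-q)$. Here $G_s(q)$ is the integral of the decreasing conditional quantile function of $v$ over $[0,q]$. The function $G_s$ is linear between the masses of consecutive threshold sets. The bound is therefore convex on each such interval, and is maximized at an endpoint. At an endpoint, a threshold rule attains it. ∎
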